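# Second Moments Suffice: Near-Optimality of FAVOR# via Lower Bounds for All Positive Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

FAVOR# tunes positive *random features* (RFs) for the softmax kernel by minimizing a shifted log-variance objective. The optimum has a closed form because, for these features, the objective sees only the first two moments of the queries and keys. We ask how much could be gained by features of arbitrary form that know the entire data distribution. For log-concave data, the gain is at most a universal constant factor in the objective. The optimum over all positive RFs, measured from its zero-variance value, is of order $\sum_l\log(1+2\sigma_l)$, where the $\sigma_l$ are the singular values of the product of the square roots of the two covariance matrices. This holds in every dimension, at every temperature and for every spectrum, and a composition of two FAVOR# constructions attains it. The lower bound extends to arbitrarily coupled features and to data satisfying a Poincaré inequality and an entropy condition. For clustered data second moments do not suffice, and we determine the optimum up to a constant factor and the entropy of the clustering.

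## 1 Introduction

Random features replace a kernel matrix by a low-rank random matrix with the same mean (Rahimi & Recht, 2007). In Transformers they give a linear-time approximation of self-attention. There the features should be nonnegative, so that the approximate attention matrix can be normalized safely. This requirement led to FAVOR+ (Choromanski et al., 2021) and to its tunable extension FAVOR++ (Likhosherstov et al., 2022).

Likhosherstov et al. (2023) went further with *dense-exponential random features (DERFs)*, the basis of FAVOR#. They introduced the *shifted log-variance objective* and minimized it in closed form over asymmetric DERFs (ADERFs) and over symmetric DERFs (SDERFs). These closed forms exist because the logarithm of the second moment of a DERF is quadratic in its inputs. As a result, FAVOR# cannot distinguish a cube, a simplex and a union of tight clusters that have the same mean and covariance. **How much does it lose by ignoring everything else about the data?**

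**Contributions:** We show that the loss is at most a constant factor in the objective on convex data, and can be unbounded on clustered data. In more detail:

1. We give a lower bound on the shifted log-variance that holds for all positive RFs and all data with finite second moments. It involves only the posterior covariance of the data under Gaussian noise (Theorem 4.1).

2. We show that this bound is within a dimension-free factor of the value of an explicit DERF, under a Poincaré inequality and an entropy condition (Theorem 4.2). By the recent solutions of the Kannan–Lovász–Simonovits (KLS) and slicing problems, the factor is universal for log-concave data. We also determine the logarithm of the necessary number of features up to constants (Corollary 4.3).

3. For mixtures of log-concave laws, we show that one DERF per pair of components is nearly optimal (Theorem 4.4). This can reduce the objective from $\Omega(d)$ to $O(\log d)$.

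## 2 Prerequisites

### 2.1 Positive Random Features and the Shifted Log-Variance

Let $K(x,y)=\exp(x^\top y)$ on $\mathbb R^d\times\mathbb R^d$.

**Definition 2.1.** A *positive estimator of width $M$* consists of a probability distribution $\nu$ on an arbitrary space and jointly measurable functions $f_m,g_m\ge0$ such that
$$\widehat K(\omega;x,y)=\sum_{m=1}^M f_m(\omega,x)\,g_m(\omega,y)\quad\text{satisfies}\quad \mathbb E_\nu\widehat K(\omega;x,y)=K(x,y)\ \text{ for all }x,y.$$
*Positive RFs* are the case $M=1$.

The summands may be dependent, so orthogonal and other coupled features are included. Let the query $X$ and the key $Y$ be independent, with finite nonsingular covariances $\Sigma_X,\Sigma_Y$. Define
$$\mathcal E(\widehat K)=\mathbb E_{X,Y}\log\Big(1+\frac{\mathrm{Var}_\nu\,\widehat K(\omega;X,Y)}{K(X,Y)^2}\Big).$$
This is the shifted log-variance $\mathbb E\log(\mathrm{Var}+K^2)$ minus its zero-variance value $\mathbb E\log K^2$. The original objective corresponds to $X$ and $Y$ uniform on finite sets. We write $\mathcal E^*$ for the infimum of $\mathcal E$ over all positive RFs.

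Fix an SVD $\Sigma_X^{1/2}\Sigma_Y^{1/2}=Q_1DQ_2^\top$ with $D=\mathrm{diag}(\sigma_1\ge\dots\ge\sigma_d)$. The vectors
$$\widetilde X=Q_1^\top\Sigma_X^{-1/2}(X-\mathbb EX),\qquad \widetilde Y=Q_2^\top\Sigma_Y^{-1/2}(Y-\mathbb EY)$$
are *isotropic*: they have mean zero and identity covariance. The logit $X^\top Y$ differs from $\widetilde X^\top D\widetilde Y$ by a function of $X$ plus a function of $Y$. Such terms can be absorbed into $f_m$ and $g_m$ without changing $\mathcal E$. So, except in the mixture results of Section 4.3, **we take $X,Y$ isotropic and $K(x,y)=\exp(x^\top Dy)$.** Put $Z=(X,Y)\in\mathbb R^{2d}$ and
$$\Phi_s=\sum_{l=1}^d\log(1+2s\sigma_l),\qquad \Psi_s=\sum_{l=1}^d\min(s\sigma_l,1),\qquad \Phi=\Phi_1,\quad\Psi=\Psi_1 .$$

### 2.2 Regular Data

**Definition 2.2.** For $\kappa\ge1$ and $\eta\ge0$, the data are *$(\kappa,\eta)$-regular* if the following hold for $X$ and likewise for $Y$.

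- **(P)** $\mathrm{Var}\,\varphi(X)\le\kappa\,\mathbb E\|\nabla\varphi(X)\|^2$ for all smooth, square-integrable $\varphi$.
- **(E)** For each $k$ with $\sigma_k>1$, the differential entropy of $(X_1,\dots,X_k)$ is at least $k(\frac12\log(2\pi e)-\eta)$.

Condition (P) tensorizes, so it holds for $Z$ with the same $\kappa$. It also implies that all moments are finite. Condition (E) is vacuous when $\sigma_1\le1$.

We use two results about isotropic log-concave laws on $\mathbb R^k$:

- Their Poincaré constant is bounded by a universal constant. This is the KLS theorem (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026; Milman, 2026).
- Their entropy is at least $-Ck$ for a universal $C$. This is the slicing theorem (Klartag & Lehec, 2024, eq. (6), building on Guan, 2024).

Marginals of log-concave laws are log-concave. Hence log-concave data are regular with universal $\kappa$ and $\eta$. This is our only use of these two results.

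### 2.3 Gaussian Observations

For a $2d\times2d$ matrix $J\succeq0$, let $O_J=J^{1/2}Z+N$, where $N$ is independent standard Gaussian noise. Put $C_J=\mathrm{Cov}(Z\mid O_J)$ and $\overline C_J=\mathbb E\,C_J$. Observing $O_J$ and $O_{J'}$ with independent noises is equivalent to observing $O_{J+J'}$. We write $\mathrm I(\cdot\,;\cdot)$ for mutual information. For isotropic $Z$,
$$\overline C_J\preceq(I+J)^{-1},\qquad \mathrm I(Z;O_J)\le\tfrac12\log\det(I+J).\tag{1}$$
For any $Z$ with finite second moments and any $B\succeq0$, the I-MMSE formula (Guo et al., 2005) states
$$\mathrm I(Z;O_{J+TB})-\mathrm I(Z;O_J)=\frac12\int_0^T\mathrm{tr}\big(B\,\overline C_{J+rB}\big)\,dr.\tag{2}$$
Let $V$ be a random object such that the noise is independent of $(Z,V)$, and put $\overline C{}^V_J=\mathbb E\,\mathrm{Cov}(Z\mid O_J,V)\preceq\overline C_J$. Subtract from (2) its version conditional on $V$. Since $\mathrm I(Z;O)-\mathrm I(Z;O\mid V)=\mathrm I(O;V)\in[0,\mathrm I(Z;V)]$, we get
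$$\frac12\int_0^T\mathrm{tr}\Big(B\big(\overline C_{J+rB}-\overline C{}^V_{J+rB}\big)\Big)dr\le \mathrm I(Z;V).\tag{3}$$
Finally, if $Z$ has finite fourth moments, then $J\mapsto\overline C_J$ is continuous. It is continuously differentiable on positive definite matrices, with (Reeves et al., 2018)
$$d\,\overline C_J=-\mathbb E\,[C_J\,(dJ)\,C_J].\tag{4}$$
This is the estimation-theoretic form of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2021).

### 2.4 Existing Optimality Results

Likhosherstov et al. (2023) prove optimality within subfamilies of DERFs. Sernau et al. (2024) and Farzam et al. (2026) find the importance-sampling density that minimizes the average variance of a given feature map. Otsuka et al. (2026) treat all unbiased RFs. They show that the minimax mean squared error on a ball of radius $R$ is $\Theta(e^{2R^2})$, and they bound the largest error in a given kernel matrix from below. Such bounds concern the worst pair and do not control an average of logarithms. We know of no earlier lower bound on the shifted log-variance that covers all positive RFs and is tight on general log-concave data.

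Our problem is related to the common information of Wyner (1975). For that quantity, Sula & Gastpar (2021) compare a general law with the Gaussian one at an additive cost equal to its entropy deficit. A comparison of this kind is not enough here. Scaled dot-product attention on unit-variance coordinates has $\sigma_l=d^{-1/2}$ and $\Phi\approx2\sqrt d$, while the entropy deficit of a cube is already of order $d$.

## 3 Balanced DERFs

The upper bound only combines existing constructions. We center the data, equalize the two covariances as ADERFs do, and then apply an SDERF. With the convenient parameter choice $\mathbf A=-D/2$, this gives $\omega\sim\mathcal N(0,I)$ and
$$f(\omega,x)=g(\omega,x)=\det(I+2D)^{1/4}\exp\Big(-\tfrac12\omega^\top D\omega+\omega^\top(I+2D)^{1/2}D^{1/2}x-\tfrac12x^\top Dx\Big).$$
We call these features *balanced DERFs* and denote their estimator by $\widehat K_{\rm bal}$. Proofs of all theorems are given in Appendix A.

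**Theorem 3.1.** *Balanced DERFs are positive RFs, and for all data*
$$\mathcal E(\widehat K_{\rm bal})\le\min\{\Phi,\ \tfrac12\Phi+2\Psi\}.$$
*Under (P), the average of $M\ge e^{(1+\kappa)\Phi}$ independent copies of $\widehat K_{\rm bal}$ has $\mathcal E\le2$.*

For $L$ tokens, the parameters take $O(Ld^2+d^3)$ time to compute, as in FAVOR#.

Both steps are needed. For $D=\mathrm{diag}(d,1/d,\dots,1/d)$ and centered data, the closed form for ADERFs gives $\mathcal E=\Omega(d)$, while $\Phi=O(\log d)$. Multiplying the raw queries by a large constant and dividing the keys by it leaves $\Phi$ unchanged, but makes the optimum over SDERFs arbitrarily large.

## 4 Lower Bounds for All Positive Random Features

### 4.1 Arbitrary Data

Define the $2d\times2d$ matrices
$$G=\begin{pmatrix}D&0\\0&D\end{pmatrix},\qquad S=\begin{pmatrix}0&D\\D&0\end{pmatrix},$$
so that $-G\preceq S\preceq G$. Let
$$\Lambda=\sup_{r\ge0,\ 0<s\le1,\ U\ge s}\ \frac12\int_s^U\mathrm{tr}\big(S\,\overline C_{rI+uG-sS}\big)\,du .$$
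The integrand measures how correlated the query and the key become after a joint noisy observation. It does not involve any features.

**Theorem 4.1.** *Let $X,Y$ be independent with finite second moments, not necessarily isotropic. Every positive estimator $\widehat K$ of width $M$ for $\exp(x^\top Dy)$ satisfies*
$$\mathcal E(\widehat K)+\log M\ge\Lambda .$$

The idea is to sample a feature in proportion to its contribution to $K(X,Y)$. The objective bounds the information that this feature carries about $(X,Y)$. The noisy observation correlates $X$ and $Y$ positively, but the correlation is nonpositive once the feature is also revealed. So the feature must carry information at every noise level, and these amounts add up.

As a check, take Gaussian data, for which $\overline C_J=(I+J)^{-1}$. The choice $r=0$, $s=1$ gives
$$\Lambda\ge\sum_l\int_1^\infty\frac{\sigma_l^2\,du}{(1+u\sigma_l)^2-\sigma_l^2}=\frac\Phi2.\tag{5}$$
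This is the known Wyner common information of Gaussian pairs with correlations $\sigma_l/(1+\sigma_l)$.

### 4.2 Regular and Log-Concave Data

Our main result says that, up to a constant factor, regular data are no easier than Gaussian data.

**Theorem 4.2.** *There is $c(\kappa,\eta)>0$, independent of $d$ and $D$, such that all $(\kappa,\eta)$-regular data satisfy*
$$\Lambda\ge\max\big\{c(\kappa,\eta)\,\Phi,\ \ \tfrac12\Phi-(2\eta+3)\Psi\big\}.$$

When $\sigma_1\le1$, only the Poincaré inequality is required. This covers, for example, queries and keys uniform on spheres.

The difficulty is anisotropy. At a given noise level, directions with large $\sigma_l$ are observed almost exactly. Since the coordinates are dependent, this could destroy the uncertainty in the other directions. We show that the damage is confined to a subspace whose dimension is controlled by the information in the strongly observed directions.

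**Corollary 4.3.** *There are universal constants $c,C>0$ such that the following hold for all log-concave $X$ and $Y$.*

1. *$c\,\Phi\le\mathcal E^*\le\mathcal E(\widehat K_{\rm bal})\le\Phi$, and $\mathcal E(\widehat K_{\rm bal})-\mathcal E^*\le C\Psi$.*
2. *The least width $M^*$ of a positive estimator with $\mathcal E\le2$ satisfies $c\,\Phi-2\le\log M^*\le C\Phi+1$.*
3. *Let $\mathcal E_L^*$ be the optimum for the empirical laws of $L$ i.i.d. queries and $L$ i.i.d. keys, so that the features may depend on the samples. Almost surely, $\liminf_{L\to\infty}\mathcal E_L^*\ge c\,\Phi$.*

Since $\Psi\le d$, part 1 shows that the ratio $\mathcal E(\widehat K_{\rm bal})/\mathcal E^*$ tends to $1$ as the logits are scaled up.

### 4.3 Clustered Data

We now return to the raw coordinates. Suppose $X$ and $Y$ are finite mixtures, with weights $p_a$ and $q_b$, of log-concave laws with nonsingular covariances. Let $\Phi^{ab}$ be the value of $\Phi$ for the pair of components $(a,b)$, and put $\overline\Phi=\sum_{a,b}p_aq_b\Phi^{ab}$. Let $H$ denote Shannon entropy.

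**Theorem 4.4.** *With the universal constant $c$ of Corollary 4.3,*
$$c\,\overline\Phi\le\mathcal E^*\le\overline\Phi+H(p)+H(q).$$

The upper bound uses one balanced DERF for each pair of components. Adapting the sampling to groups of tokens appears earlier in Zheng et al. (2022).

For an example, let $X$ and $Y$ be uniform mixtures of the $2d$ Gaussians $\mathcal N(\pm\sqrt{d-1}\,e_i,\,I/d)$. These mixtures are isotropic and $\overline\Phi\le2$, so
$$\mathcal E^*\le2\log(2d)+2 .$$
For any DERF, $\log(1+\mathrm{Var}/K^2)$ is a quadratic polynomial in $(x,y)$, by the variance formula of Likhosherstov et al. (2023). Its objective is therefore the same as on standard Gaussian data, which is at least $\frac d2\log3$ by Theorem 4.1 and (5). Here $D=I$ and (E) is vacuous, so condition (P) cannot be removed from Theorem 4.2.

## 5 Conclusion

On log-concave data, two covariance matrices determine the best shifted log-variance of positive RFs up to a universal factor, and FAVOR#-type features attain it. Larger gains require structure such as clusters, or giving up positivity or unbiasedness.

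Our constant $c(\kappa,\eta)$ is very small and we have not optimized it. The bounds concern kernel entries rather than normalized attention outputs. We do not know whether (E) is needed for the constant-factor bound, or whether that bound extends to signed features.

## A Proofs

### A.1 Proof of Theorem 3.1

In each coordinate we use $\mathbb E\exp(-a\omega^2/2+b\omega)=(1+a)^{-1/2}\exp\big(b^2/(2+2a)\big)$. With $a=2\sigma_l$ this gives unbiasedness. With $a=4\sigma_l$ it gives
$$\ell(x,y):=\log\frac{\mathbb E_\nu\widehat K_{\rm bal}^2}{K^2}=\sum_l\Big(\log\frac{1+2\sigma_l}{\sqrt{1+4\sigma_l}}+w_l\,\frac{(x_l+y_l)^2}2\Big),\qquad w_l=\frac{2\sigma_l}{1+4\sigma_l}.$$
By isotropy and independence, $\mathbb E(X_l+Y_l)^2/2=1$. The inequality $w_l\le\frac12\log(1+4\sigma_l)$ now gives $\mathbb E\ell\le\Phi$. The inequalities $1+4\sigma_l\ge1+2\sigma_l$ and $w_l\le2\min(\sigma_l,1)$ give $\mathbb E\ell\le\frac12\Phi+2\Psi$.

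We also have $w_l\le\min\{\frac12,\log(1+2\sigma_l)\}$, so (P) yields $\mathrm{Var}\,\ell\le4\kappa\sum_lw_l^2\le2\kappa\Phi$. Suppose $\log M\ge(1+\kappa)\Phi$. Using $(v-b)_+\le v^2/(4b)$ for $b>0$, the average of $M$ copies satisfies
$$\mathcal E=\mathbb E\log\Big(1+\frac{e^\ell-1}M\Big)\le\log2+\mathbb E(\ell-\mathbb E\ell-\kappa\Phi)_+\le\log2+\frac{\mathrm{Var}\,\ell}{4\kappa\Phi}<2.\qquad\square$$

### A.2 Proof of Theorem 4.1

Given $Z=(x,y)$, draw $W=(\omega,m)$ with density
$$f_m(\omega,x)\,g_m(\omega,y)\,e^{-x^\top Dy}$$
with respect to $\nu$ times counting measure. By unbiasedness this is a probability density. The conditional density of $\omega$ with respect to $\nu$ is $R=\widehat K/K$, and Jensen's inequality gives $\mathbb E_\nu[R\log R]\le\log\mathbb E_\nu R^2$. Hence
$$\mathrm I(Z;W)\le \mathrm I(Z;\omega)+\log M\le\mathbb E_Z\mathbb E_\nu[R\log R]+\log M\le\mathcal E(\widehat K)+\log M.\tag{6}$$

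Fix $r\ge0$ and $0<s\le1$, and let $J=rI+uG-sS$ with $u\ge s$. The only term of $-\frac12z^\top Jz$ that involves both $x$ and $y$ is $s\,x^\top Dy$. By Bayes' formula, the posterior of $Z$ given $(W,O_J)$ therefore has a density of the form
$$a(x)\,b(y)\,e^{-(1-s)x^\top Dy},\qquad a,b\ge0,$$
with respect to the product prior.

We use a variant of the cut-and-paste argument from communication complexity (Bar-Yossef et al., 2004). Draw $(x,y)$ and $(x',y')$ independently from this posterior, and put $\delta=(x-x')^\top D(y-y')$. Then $\mathbb E\delta=\mathrm{tr}(S\,\mathrm{Cov}(Z\mid W,O_J))$. Exchanging $y$ and $y'$ preserves the prior, negates $\delta$, and multiplies the joint density by $e^{(1-s)\delta}$. Thus $\mathbb E\delta=-\mathbb E[\delta e^{(1-s)\delta}]$, and
$$2\,\mathbb E\delta=\mathbb E\big[\delta\big(1-e^{(1-s)\delta}\big)\big]\le0.$$
It follows that $\mathrm{tr}(S\,\overline C{}^W_J)\le0$. Since $\overline C_J-\overline C{}^W_J\succeq0$ and $G\succeq S$,
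$$\mathrm{tr}\big(G(\overline C_J-\overline C{}^W_J)\big)\ge\mathrm{tr}\big(S(\overline C_J-\overline C{}^W_J)\big)\ge\mathrm{tr}(S\,\overline C_J).$$
Integrate over $u\in[s,U]$ and apply (3) with $B=G$ and $V=W$. This gives $\mathrm I(Z;W)\ge\Lambda$, and (6) completes the proof. $\square$

### A.3 Three Lemmas

The first lemma says that linear estimation is optimal up to second order when the signal is weak. First-order relations between Poincaré constants and estimation error appear in Klartag & Ordentlich (2025) and Li & Zadik (2026).

**Lemma A.1.** *Under (P), if $0\preceq J\preceq tI$, then $\overline C_J\succeq(I+J)^{-1}-2\kappa^2t^2I$.*

*Proof.* Write $O=O_J$ and fix a unit vector $e$. Let $\psi(O)$ be $\mathbb E[e^\top Z\mid O]$ minus the best linear estimator of $e^\top Z$ from $O$. Then $\mathbb E\psi=0$ and $\mathbb E[\psi O]=0$. Put $\delta^2=\mathbb E\psi^2$ and $a=\mathbb E[\psi Z]$. By orthogonality,
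$$\delta^2=e^\top\big((I+J)^{-1}-\overline C_J\big)e=e^\top a .$$

The function $\varphi(z)=\mathbb E_N\,\psi(J^{1/2}z+N)$ is smooth, and
$$\nabla\varphi=J^{1/2}\,\mathbb E_N[\psi N],\qquad\nabla^2\varphi=J^{1/2}\,\mathbb E_N[\psi\,(NN^\top-I)]\,J^{1/2}.$$
Bessel's inequality for the Hermite polynomials of degree two gives $\mathbb E\|\nabla^2\varphi(Z)\|_{\rm F}^2\le2t^2\delta^2$.

Let $b=\mathbb E\nabla\varphi(Z)$. From $\mathbb E[\psi O]=0$ we get $\mathbb E[\psi N]=-J^{1/2}a$, so $b=-Ja$. The function $\varphi(z)-b^\top z$ has mean zero, and so does its gradient. Applying (P) twice,
$$\mathbb E\big(\varphi(Z)-b^\top Z\big)^2\le\kappa^2\,\mathbb E\|\nabla^2\varphi(Z)\|_{\rm F}^2\le2\kappa^2t^2\delta^2 .$$
The coordinates of $Z$ are orthonormal in $L^2$, and $\mathbb E[Z(\varphi(Z)-b^\top Z)]=(I+J)a$. Therefore
$$\delta^2\le\|a\|\le\|(I+J)a\|\le\sqrt2\,\kappa t\,\delta,$$
which gives $\delta^2\le2\kappa^2t^2$. $\square$

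The second lemma controls the random matrix $C_J$ itself, and allows an additional observation of arbitrary strength.

**Lemma A.2.** *Assume (P). Let $0<t\le1/72$, $0\preceq J_0\preceq tI$, $J_1\succeq0$ and $h\ge\log\det(I+J_1)$. For every orthogonal projector $P$,*
$$\frac1t\int_0^t\mathbb E\,\mathrm{tr}\big(P\,(C_{rI+J_0+J_1}-I)^2\big)\,dr\le32\kappa^2t\;\mathrm{tr}P+\frac{2h}{t^2}.$$

*Proof.* Put $A_r=\overline C_{rI+J_0}$ and $\Delta_r=A_r-\overline C_{rI+J_0+J_1}\succeq0$. Apply (3) with $B=I$ and $V=O_{J_1}$, and then (1). This gives $\int_0^{2t}\mathrm{tr}\,\Delta_r\,dr\le h$. So there is $\tau\in[t,2t]$ with $\mathrm{tr}\,\Delta_\tau\le h/t$.

Expanding the square and using (4),
$$\int_0^\tau\mathbb E(C_{rI+J_0+J_1}-I)^2dr=(A_0-\Delta_0)-(A_\tau-\Delta_\tau)-2\int_0^\tau(A_r-\Delta_r)\,dr+\tau I.\tag{7}$$
By (1), $A_0\preceq I-J_0+t^2I$. For $r\le2t$ we have $rI+J_0\preceq3tI$, so Lemma A.1 gives
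$$A_r\succeq I-J_0-rI-18\kappa^2t^2I\succeq(1-3t-18\kappa^2t^2)I.$$
Hence the right side of (7) is at most
$$\big(t^2+18\kappa^2t^2+2\tau(3t+18\kappa^2t^2)\big)I+\Delta_\tau+2\int_0^\tau\Delta_r\,dr .$$
The coefficient of $I$ is at most $32\kappa^2t^2$. The remaining matrix is positive semidefinite with trace at most $h/t+2h\le2h/t$. The integrand on the left of (7) is positive semidefinite, so we may restrict that integral to $[0,t]$. Taking the trace against $P$ and dividing by $t$ proves the claim. $\square$

The third lemma is deterministic. It is useful because it does not depend on the largest eigenvalues of $S$.

**Lemma A.3.** *Let $C\succeq0$ and $\lambda>0$. Let $P$ be the spectral projector of $S$ for the eigenvalues of absolute value at least $\lambda$. Then*
$$\mathrm{tr}(CSCS)\ge\frac{\lambda^2}4\Big(\mathrm{tr}P-32\,\mathrm{tr}\big(P(C-I)^2\big)\Big).$$

*Proof.* Put $B=C^{1/2}$ and $\xi=\mathrm{tr}(P(C-I)^2)$. Since $(B-I)^2\preceq(C-I)^2$, we have $\|(B-I)P\|_{\rm F}^2\le\xi$. Split the SVD of $(B-I)P$ at the level $1/4$. This gives
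$$BP=P+F+F',\qquad F=FP,\quad\|F\|_{\rm op}\le\tfrac14,\quad\mathrm{rank}\,F'\le16\xi .$$
Since $S$ commutes with $P$,
$$(P+F)^\top S(P+F)=(P+PF)^\top S(P+PF)+F^\top(I-P)S(I-P)F .$$
On the range of $P$, the first term is a product of three invertible operators, and its singular values are at least $\frac9{16}\lambda$. The second term has norm at most $\frac1{16}\lambda$. So the sum has $\mathrm{tr}P$ singular values that are at least $\lambda/2$.

The matrix $PBSBP$ differs from this sum by a matrix of rank at most $32\xi$. By interlacing, it has at least $\mathrm{tr}P-32\xi$ singular values that are at least $\lambda/2$. Finally, $\mathrm{tr}(CSCS)=\|BSB\|_{\rm F}^2\ge\|PBSBP\|_{\rm F}^2$. $\square$

### A.4 Proof of Theorem 4.2

We derive one inequality from (P) and one from (E). Each has an error term that the other controls.

**Step 1: the bound from (P).** Set
$$t=\frac1{2048\kappa^2},\qquad\Gamma=\frac{128}{t^2}\Big(1+\log_2\big(1+\tfrac1t\big)\Big).$$
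We claim that for every $\varepsilon\in(0,1]$,
$$\Lambda\ge\frac{\varepsilon^2}8\big(\Psi-\Gamma\,\Phi_\varepsilon\big).\tag{8}$$

Let $r>0$ and $u\ge\varepsilon$. Given $O_{rI+uG}$, the vectors $X$ and $Y$ are still independent, so $\mathrm{tr}(S\,\overline C_{rI+uG})=0$. By (4),
$$\mathrm{tr}\big(S\,\overline C_{rI+uG-\varepsilon S}\big)=\int_0^\varepsilon\mathbb E\,\mathrm{tr}\big((C_{rI+uG-sS}\,S)^2\big)\,ds\ \ge0.\tag{9}$$

For $0\le s\le\varepsilon$, the matrix $uG-sS$ is a direct sum of $2\times2$ blocks. Block $l$ has eigenvalues $(u\pm s)\sigma_l\in[0,2u\sigma_l]$. Let $J_0$ consist of the blocks with $2u\sigma_l\le t$, and let $J_1$ consist of the others. Then Lemma A.2 applies with
$$h(u)=2\sum_{l:\,2u\sigma_l>t}\log(1+2u\sigma_l).$$
In Lemma A.3 take $\lambda=\varepsilon/u$, so that $\mathrm{tr}P=2n(u)$, where $n(u)=\#\{l:\sigma_l\ge\varepsilon/u\}$. Since $32\cdot32\kappa^2t=\frac12$, the two lemmas and (9) give
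$$\frac1t\int_0^t\mathrm{tr}\big(S\,\overline C_{rI+uG-\varepsilon S}\big)\,dr\ge\frac{\varepsilon^3}{4u^2}\Big(n(u)-\frac{64\,h(u)}{t^2}\Big).$$
By the nonnegativity in (9), we may let $U\to\infty$ in the definition of $\Lambda$, average over $r\in[0,t]$, and exchange the integrals. Thus
$$\Lambda\ge\frac{\varepsilon^3}8\int_\varepsilon^\infty\Big(n(u)-\frac{64\,h(u)}{t^2}\Big)\frac{du}{u^2}.\tag{10}$$

The first term integrates to
$$\int_\varepsilon^\infty n(u)\,\frac{du}{u^2}=\sum_l\frac1{\max(\varepsilon,\varepsilon/\sigma_l)}=\frac\Psi\varepsilon.$$
For the second term, fix $l$ and put $b=2\sigma_l$ and $u_0=\max(\varepsilon,t/b)$. Then
$$\int_{u_0}^\infty\frac{\log(1+bu)}{u^2}\,du=\frac{\log(1+bu_0)}{u_0}+b\log\Big(1+\frac1{bu_0}\Big).$$
The first summand is at most $\log(1+b\varepsilon)/\varepsilon$. The second is at most
$$\min\Big\{b\log\big(1+\tfrac1t\big),\ \frac1\varepsilon\Big\}\le\frac{\log(1+1/t)}\varepsilon\min(b\varepsilon,1)\le\log_2\big(1+\tfrac1t\big)\,\frac{\log(1+b\varepsilon)}\varepsilon .$$
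Summing over $l$ gives $64t^{-2}\int_\varepsilon^\infty h(u)u^{-2}du\le\Gamma\Phi_\varepsilon/\varepsilon$. Substituting into (10) proves (8).

**Step 2: the bound from (E).** We claim that for every $s\in(0,1]$,
$$\Lambda\ge\tfrac12\Phi_s-(2\eta+3)\Psi_s.\tag{11}$$

In the definition of $\Lambda$, take $r=0$ and $U=2s$, and write $S=G-(G-S)$. The nonzero eigenvalues of $G-S$ are $2\sigma_l$, with eigenvectors $(e_l,-e_l)$. On these vectors $uG-sS$ has eigenvalues $(u+s)\sigma_l\ge2s\sigma_l$. By (1),
$$\frac12\int_s^{2s}\mathrm{tr}\big((G-S)\,\overline C_{uG-sS}\big)\,du\le\sum_l\frac{s\sigma_l}{1+2s\sigma_l}\le\Psi_s .$$
By (2), (1) and $2sG-sS\succeq sG$,
$$\frac12\int_s^{2s}\mathrm{tr}\big(G\,\overline C_{uG-sS}\big)\,du=\mathrm I(Z;O_{2sG-sS})-\mathrm I(Z;O_{s(G-S)})\ge \mathrm I(Z;O_{sG})-\tfrac12\Phi_s .$$

Let $k=\#\{l:s\sigma_l>1\}$, so that $k\le\Psi_s$ and (E) applies to $k$. Keep only the first $k$ coordinates in each of the two independent halves of $O_{sG}$. Adding independent noise does not decrease entropy, so (E) gives
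$$\mathrm I(Z;O_{sG})\ge\sum_{l\le k}\log(s\sigma_l)-2\eta k\ge\Phi_s-(2\eta+2)\Psi_s .$$
The last step uses $\log(1+2v)\le\log v+2$ for $v>1$, and $\log(1+2v)\le2v$ for $v\le1$. The last three displays together give (11). The case $s=1$ is the second bound of the theorem.

**Step 3: combining the bounds.** Put $\beta=4\eta+6$, so that (11) reads $\Phi_s\le2\Lambda+\beta\Psi_s$. The ratio $\min(\varepsilon\sigma,1)/\log(1+2\sigma)$ is largest at $\sigma=1/\varepsilon$. Hence $\Psi_\varepsilon\le\Phi/\log(1+2/\varepsilon)$. Apply (11) with $s=1$, then (8), then (11) with $s=\varepsilon$:
$$\Phi\le2\Lambda+\beta\Psi\le\Big(2+\frac{8\beta}{\varepsilon^2}\Big)\Lambda+\beta\Gamma\Phi_\varepsilon\le\Big(2+\frac{8\beta}{\varepsilon^2}+2\beta\Gamma\Big)\Lambda+\frac{\beta^2\Gamma}{\log(1+2/\varepsilon)}\,\Phi .$$
For $\varepsilon=\exp(-2\beta^2\Gamma)$, the coefficient of $\Phi$ on the right is at most $\frac12$. Therefore $\Lambda\ge c(\kappa,\eta)\Phi$ with $c(\kappa,\eta)=(4+16\beta\varepsilon^{-2}+4\beta\Gamma)^{-1}$. $\square$

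### A.5 Proof of Corollary 4.3

By Section 2.2, log-concave data are regular with universal constants. Parts 1 and 2 then follow from Theorems 3.1, 4.1 and 4.2.

For part 3, keep the coordinates and the matrix $D$ of the population. Theorem 4.1 gives $\mathcal E_L^*\ge\Lambda_L$, where $\Lambda_L$ is computed from the product of the two empirical laws. Almost surely, these product laws converge to the law of $Z$ weakly and with second moments.

Let $\gamma$ be the standard Gaussian density. For a fixed $J$, let $p(o)$, $a(o)$ and $q(o)$ be the expectations of $\gamma(o-J^{1/2}Z)$ multiplied by $1$, $Z$ and $\|Z\|^2$ respectively. Then
$$\overline C_J=\mathbb E\,ZZ^\top-\int\frac{a(o)a(o)^\top}{p(o)}\,do,\qquad\frac{\|a\|^2}p\le q,\qquad\int q=\mathbb E\|Z\|^2 .$$
Along the empirical laws, $p$, $a$ and $q$ converge pointwise, and $\int q$ converges. By the generalized dominated convergence theorem, $\overline C_J$ converges to its population value. Since $|\mathrm{tr}(S\,\overline C_J)|\le\sigma_1\mathbb E\|Z\|^2$, each integral in the definition of $\Lambda$ also converges. Taking the supremum gives $\liminf_L\Lambda_L\ge\Lambda\ge c\,\Phi$. $\square$

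### A.6 Proof of Theorem 4.4

For fixed features, $\mathcal E$ is linear in the law of $(X,Y)$. Applying Corollary 4.3 to each pair of components gives the lower bound.

For the upper bound, let $f_{ab},g_{ab}$ be the balanced DERFs of the pair $(a,b)$, written in the raw coordinates. Let $\ell_{ab}(x,y)$ be their value of $\log(1+\mathrm{Var}/K^2)$. Take any measurable assignments $\alpha(x)$ and $\alpha'(y)$ of points to components. Draw $a\sim p$, $b\sim q$ and $\omega$ independently, and use the features
$$p_a^{-1}\,\mathbf 1\{\alpha(x)=a\}\,f_{ab}(\omega,x),\qquad q_b^{-1}\,\mathbf 1\{\alpha'(y)=b\}\,g_{ab}(\omega,y).$$
These are positive RFs, and they satisfy
$$\log(1+\mathrm{Var}/K^2)=\ell_{\alpha(x)\alpha'(y)}(x,y)-\log p_{\alpha(x)}-\log q_{\alpha'(y)} .$$

Now let $\alpha(x)$ be the $\zeta$-quantile of the posterior law of the component label given $X=x$. Define $\alpha'(y)$ in the same way from $\zeta'$, where $\zeta,\zeta'$ are independent and uniform on $[0,1]$. Then $(X,\alpha(X))$ and $(Y,\alpha'(Y))$ are independent, and each has the joint law of a point and its component label. Hence the average of $\mathcal E$ over $(\zeta,\zeta')$ is
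$$\sum_{a,b}p_aq_b\,\mathbb E[\ell_{ab}(X,Y)\mid a,b]+H(p)+H(q)\le\overline\Phi+H(p)+H(q),$$
by Theorem 3.1. Some fixed pair $(\zeta,\zeta')$ does at least as well as this average. $\square$
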